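# Minimax estimation of residual and local variance when i.i.d. covariates may depend on earlier responses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ferrario and Walk studied estimators of the residual and the local variance built from first and second nearest neighbors in an i.i.d. sample. We ask how far the independence assumption can be weakened. The covariates remain i.i.d., and each response has a fixed conditional distribution given its covariate and the past, but a covariate may depend on earlier responses in an unknown way. An example shows that the nearest neighbor estimators can then be inconsistent. We determine the minimax rates up to constant factors for bounded responses, an unrestricted covariate distribution on $[0,1]^d$, and regression and local variance functions with Hölder exponents $\alpha\le1$ and $\beta\le1$. They are $n^{-1/2}+\delta_n$ for the residual variance and $n^{-\beta/(2\beta+d)}+\delta_n$ for the local variance in $L_1$, where
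$$\delta_n=n^{-\alpha/d}\cdot n^{-\alpha/(2\alpha+d)}$$
is the product of the nearest neighbor approximation error and the regression rate.

Key words: residual variance, local variance, nearest neighbors, partitioning estimation, weak exogeneity, minimax lower bound.

AMS Subject classification: 62G05, 62G20, 62C20.

## 1 Introduction

Consider a random pair $(X,Y)$ with values in $[0,1]^d\times[-1,1]$. Write $\mu$ for the distribution of $X$ and $K(x,\cdot)$ for the conditional distribution of $Y$ given $X=x$. The mean of $K(x,\cdot)$ is the regression function $m(x)$, and its variance is the local variance $\sigma^2(x)$. The residual variance
$$V=\mathbf E\{(Y-m(X))^2\}=\int\sigma^2\,d\mu$$
is the smallest mean squared error with which $Y$ can be predicted from $X$.

Given observations $(X_1,Y_1),\dots,(X_n,Y_n)$, let $N[i,1]$ and $N[i,2]$ be the indices of the first and second nearest neighbors of $X_i$. The estimator
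$$V_n=\frac1n\sum_{i=1}^n(Y_i-Y_{N[i,1]})(Y_i-Y_{N[i,2]})\tag{1}$$
was studied by Evans and Jones [6] and Liitiäinen et al. [11]; see Devroye et al. [5] for a related estimator. For i.i.d. pairs and Lipschitz $m$ its error is $O(n^{-1/2}+n^{-2/d})$. Ferrario and Walk [7] proved strong consistency of $V_n$ and of its Cesàro means. They also introduced the estimator $\sigma_n^2(x)$, which averages the products in (1) over the $X_i$ in the partition cell containing $x$. For suitable partitions they obtained strong $L_1$-consistency and, for Lipschitz $m$ and $\sigma^2$, the rate $n^{-1/(d+2)}$.

Independence has two roles in these results. Independence of the covariates controls neighbor distances and cell counts. Independence of the pairs makes the residuals centered and uncorrelated given *all* covariates, including later ones. We keep the first property in full and require the second only with respect to the past:

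**(A1)** $X_1,\dots,X_n$ are independent with common distribution $\mu$.

**(A2)** Given $X_1,Y_1,\dots,X_{i-1},Y_{i-1},X_i$, the response $Y_i$ has distribution $K(X_i,\cdot)$.

Each pair is still distributed as $(X,Y)$, so $V$ and $\sigma^2$ keep their meaning. A covariate may now depend on earlier responses, through a mechanism that is unknown and may involve $m$. This dependence is invisible in the covariate sequence itself. For $\alpha,\beta\in(0,1]$, let $\mathcal C_n(\alpha,\beta)$ be the class of all distributions of the sample that satisfy (A1) and (A2) for some $\mu$ and $K$ with
$$|m(x)-m(z)|\le\|x-z\|^\alpha,\tag{2}$$
$$|\sigma^2(x)-\sigma^2(z)|\le\|x-z\|^\beta\tag{3}$$
for all $x,z\in[0,1]^d$.

For independent observations, minimax rates of variance estimation are given by Wang et al. [19] and Cai et al. [2] for fixed designs, and by Shen et al. [17] for random designs. With constant variance, $\alpha\le1$ and a design density bounded above and below, the rate is $n^{-1/2}+n^{-4\alpha/(4\alpha+d)}$; see Robins et al. [15] and Aronow and Lopatto [1], Theorem 1.3.

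Conditions like (A2) are known as weak exogeneity. Mikusheva and Sølvsten [13] show that under weak exogeneity least squares and its variance estimator can be inconsistent in linear models with many autocorrelated regressors. Khamaru et al. [10] and Lin et al. [12] study the cost of adaptively chosen covariates for estimating a linear coefficient. Chen and Yu [3], Appendix E.3, point out that even i.i.d. covariates can be predictable from past responses. We know of no earlier minimax bound for variance estimation that shows an effect of such dependence while the covariates remain i.i.d.

Section 2 gives an example satisfying (A1) and (A2) in which the conclusions of all four theorems of [7] fail. In Section 3 we prove that over $\mathcal C_n(\alpha,\beta)$ every estimator of $V$ or $\sigma^2$ has worst case error at least of order
$$\delta_n:=n^{-\frac{\alpha}{d}-\frac{\alpha}{2\alpha+d}}.$$
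This remains true if $\sigma^2$ is known to be constant and $\mu$, which in our construction depends on $n$, is known. In Section 4 we modify the products in (1) and obtain matching upper bounds. In particular, under the Lipschitz assumptions of [7], the minimax rate for $V$ is $n^{-1/2}$ for $d\le3$ and $n^{-1/d-1/(d+2)}$ for $d\ge4$.

Throughout, $c$ denotes positive constants that depend at most on $d,\alpha,\beta$ and may change from line to line. We set $0/0=0$.

## 2 First and Second Nearest Neighbors: Inconsistency

In the following example the covariates are i.i.d., the responses are i.i.d., and $m\equiv0$, $\sigma^2\equiv V=1$. Put $V_1=V_2=0$.

**Theorem 2.1** *Let $d=1$, let $\mu$ be uniform on $[0,1]$, and let $K(x,\cdot)$ be uniform on $\{-1,1\}$. There is an infinite sequence satisfying (A1) and (A2) for every $n$ such that*
$$\limsup_{n\to\infty}\mathbf EV_n>1,\qquad\limsup_{n\to\infty}\mathbf E\frac{V_1+\dots+V_n}{n}>1.$$
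*Moreover, for every sequence of partitions with $o(n)$ cells meeting $[0,1]$,*
$$\limsup_{n\to\infty}\mathbf E\int|\sigma_n^2-1|\,d\mu>0.$$

These estimators take values in $[0,4]$, so consistency fails even in probability.

**Proof** In the first step we construct the sequence. Take independent uniform variables $U_1,U_2,\dots$ and, independently of them, independent fair signs $Y_1,Y_2,\dots$. Put $n_0=0$ and $n_k=2^{k^2}$ for $k\ge1$. Stage $k$ consists of the indices in $(n_{k-1},n_k]$.

For stage $k$, cut $[0,1]$ into $n_k$ equal cells. Identify each cell with $[0,100]$ and mark the intervals
$$J_1=[40,41],\quad J_2=[42,43],\quad J_3=[44,45],\quad J_4=[46,47],\quad J_5=[59,60].$$
Call a cell *active* if it contains exactly four of the $U$'s of stage $k$, with indices $i<g<j<z$, and
$$U_i\in J_1,\quad U_g\in J_2,\quad U_j\in J_4,\quad U_z\in J_3\cup J_5.$$
In an active cell, place $X_z$ in $J_3$ if $Y_iY_j=1$ and in $J_5$ otherwise, at the relative position that $U_z$ has in its interval. For all other indices put $X_t=U_t$.

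Given the $U$'s, the products $Y_iY_j$ of the active cells are independent fair signs. We have therefore replaced independent fair choices between $J_3$ and $J_5$ by other such choices, and (A1) holds. Since $X_1,\dots,X_t$ are functions of the $U$'s and $Y_1,\dots,Y_{t-1}$, (A2) holds too.

In the second step we bound $\mathbf EV_l$ for $n_{k-1}<l\le n_k$, $k\ge2$. Let $\mathcal N(u)=\{N[u,1],N[u,2]\}$ in the sample of size $l$. Then
$$l(V_l-1)=\sum_{s<t\le l}w_{st}Y_sY_t,$$
$$w_{st}=\#\{u:\mathcal N(u)=\{s,t\}\}-1_{\{t\in\mathcal N(s)\}}-1_{\{s\in\mathcal N(t)\}}.$$
A point and its two nearest neighbors occupy three consecutive positions in the ordered sample. Hence $|w_{st}|\le2$, and $w_{st}=0$ if two points lie between $X_s$ and $X_t$.

The pairs $(i,j)$ of the active cells are disjoint. Given the $U$'s and the products belonging to these pairs, every other product $Y_sY_t$ has mean zero. Thus only these pairs contribute to the expectation. Those of earlier stages contribute at least $-2n_{k-1}$. An active cell of stage $k$ with $z>l$ contributes zero, because given the $U$'s its product is independent of $X_1,\dots,X_l$.

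Now consider an active cell of stage $k$ with $z\le l$ that contains no point of an earlier stage. The last condition excludes at most $n_{k-1}$ cells. If $Y_iY_j=1$, then $X_g$ and $X_z$ lie between $X_i$ and $X_j$, so $w_{ij}=0$. If $Y_iY_j=-1$, then $X_i,X_g,X_j$ are each other's two nearest neighbors, so $w_{ij}=-1$. The mean contribution is $1/2$. Counting the active cells with $z\le l$ gives
$$l(\mathbf EV_l-1)\ge\frac{n_k}2\binom{l-n_{k-1}}4\frac{2}{(100n_k)^4}\Big(1-\frac1{n_k}\Big)^{n_k}-5n_{k-1}.$$
For large $k$ it follows that $\mathbf EV_l\ge1+c$ if $n_k/2\le l\le n_k$. Also $\mathbf EV_l\ge1-5n_{k-1}/l$ throughout stage $k$, and $V_l\ge0$ always. Since $n_{k-1}(\log n_k)/n_k\to0$, the first two assertions follow along $(n_k)$.

Finally, $V_n=\int\sigma_n^2\,d\mu_n$, where $\mu_n$ is the empirical distribution of the covariates. If $k_n=o(n)$ cells $A$ meet $[0,1]$, then (A1) gives
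$$\mathbf E\Big|\int\sigma_n^2\,d\mu-V_n\Big|\le4\sum_A\mathbf E|\mu_n(A)-\mu(A)|\le4\sqrt{k_n/n}\to0.$$
This proves the last assertion. ■

## 3 Residual and Local Variance Estimation: Lower Bound

The next theorem shows that a regression function of mean square $c\,\delta_n$ can be hidden in a sample that looks like independent pure noise.

**Theorem 3.1** *Let $0<\alpha\le1$. For every $n$ there are a finitely supported distribution $\mu$, a number $v\ge c\,\delta_n$, and finitely many distributions $\mathbf P_\omega$ of the sample with the following properties.*

*a) Each $\mathbf P_\omega$ satisfies (A1) with this $\mu$, as well as (A2) and (2), and has $\sigma^2\equiv\frac12-v$.*

*b) The average of the $\mathbf P_\omega$ is within total variation distance $(2/e)^n$ of the distribution of an i.i.d. sample with covariate distribution $\mu$, $m\equiv0$ and $\sigma^2\equiv\frac12$.*

**Corollary 3.2** *Let $\alpha,\beta\in(0,1]$. All estimators $\widetilde V$ and $\widetilde\sigma^2$ satisfy*
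$$\sup_{\mathcal C_n(\alpha,\beta)}\mathbf E|\widetilde V-V|\ge c\,(n^{-1/2}+\delta_n),$$
$$\sup_{\mathcal C_n(\alpha,\beta)}\mathbf E\int|\widetilde\sigma^2-\sigma^2|\,d\mu\ge c\,(n^{-\beta/(2\beta+d)}+\delta_n).$$

Comparing pure noise with a mixture over rough regression functions is the method of [19, 17]. Three-point response distributions like those below are used in [1]. The additional task here is to cancel the correlations of all orders created by the mixture without changing the joint distribution of the covariates. We first fix the regression functions and then state three lemmas.

Put $\epsilon=10^{-3}$, $\rho=(2n)^{1/d}$, and
$$k_2=\lfloor\rho^{\alpha/(2\alpha+d)}\rfloor,\qquad k_1=\lceil\rho/k_2\rceil,\qquad T=k_2^d,$$
$$b=\epsilon k_1^{-\alpha},\qquad a=\epsilon(k_1k_2)^{-\alpha},\qquad v=a^2+b^2.$$
Then $\rho^{(\alpha+d)/(2\alpha+d)}\le k_1\le4\rho^{(\alpha+d)/(2\alpha+d)}$. Hence $v\ge c\,\delta_n$ and $k_2^{\alpha+d}\le k_1^\alpha$, so that
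$$a\le b\le bT\le b^2T/a\le\epsilon.\tag{4}$$
Let $\mu$ be uniform on the set $G$ of *sites*
$$\frac{j}{k_1}+\frac{j'}{2k_1k_2},\qquad j\in\{0,\dots,k_1-1\}^d,\quad j'\in\{0,\dots,k_2-1\}^d.$$
Thus $|G|\ge2n$. The $T$ sites with the same $j$ form a *cluster*. The parameter $\omega$ consists of a sign $r_B$ for each cluster $B$ and a sign $s_x$ for each site $x$. Set
$$m(x)=b\,r_B+a\,s_x\qquad(x\in B).$$
Distinct sites are at least $1/(2k_1k_2)$ apart, and distinct clusters are at least $1/(2k_1)$ apart. Hence (2) holds on $G$. Extend $m$ to $[0,1]^d$ by $x\mapsto\min_{z\in G}\{m(z)+\|x-z\|^\alpha\}$ and truncate at $\pm2b$. This preserves (2).

Let $\nu$ give masses $\frac14,\frac12,\frac14$ to $-1,0,1$, and put $\varphi(y)=2y$, $\psi(y)=4y^2-2$. Define $K(x,\cdot)$ by the $\nu$-density
$$q_x(y)=1+m(x)\varphi(y)+(m(x)^2-v)\psi(y)\in[\tfrac12,2].$$
This distribution has mean $m(x)$ and variance $\frac12-v$.

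With independent sampling and a random $\omega$, responses from one cluster would be correlated through $r_B$. We shall offset this by favoring sites whose sign $s_x$ is opposite to the earlier responses in the cluster.

It is convenient to sample in continuous time. A *history* $h$ is a finite list of visits $(t_i,x_i,y_i)$, with increasing times $t_i\in(0,1]$, sites $x_i\in G$ and responses $y_i\in\{-1,0,1\}$. Under the reference distribution $\mathbf Q$, the sites are visited according to independent Poisson processes of rate one, and the responses are drawn independently from $\nu$. We write $\langle\cdot\rangle$ for integration over all responses of a history with respect to $\nu$, with times and sites held fixed.

Fix $\omega$. We consider measurable functions $F(h,t)$, defined and continuously differentiable for $t$ between the last time of $h$ (zero if $h$ is empty) and $1$. For $A\subset G$, call $F$ *$A$-admissible* if there are functions $F^x$, $x\in A$, such that $F$ and the $F^x$ depend on $h$ only through the visits to $A$, and
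$$F(h+(t,x,y),t)=F^x(h,t)\,q_x(y)\qquad(x\in A),\tag{5}$$
$$\partial_tF=\sum_{x\in A}(F-F^x).\tag{6}$$
Here $h+(t,x,y)$ is $h$ with one further visit. Sums of $A$-admissible functions are $A$-admissible. By the product rule, the product of an $A$-admissible and an $A'$-admissible function is $(A\cup A')$-admissible whenever $A\cap A'=\emptyset$.

**Lemma 3.3** *Let $F>0$ be $G$-admissible, with $F(\emptyset,0)=1$ and $\langle F\rangle=1$. Suppose the ratios $F^x/F$ are nonnegative and bounded. Then $F(\cdot,1)$ is the $\mathbf Q$-density of a distribution under which*

*a) the times and sites have the same joint distribution as under $\mathbf Q$;*

*b) given the earlier visits and the time and site $x$ of a visit, its response has $\nu$-density $q_x$.*

**Proof** Generate a history sequentially. After history $h$, visit $x$ at rate $\lambda_x(t)=F^x(h,t)/F(h,t)$, and draw the response from $q_x$. The rates are bounded, so there are finitely many visits, and b) holds by construction. The $\mathbf Q$-density of this process is (see [4], Section 7.3)
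$$\prod_i\lambda_{x_i}(t_i)q_{x_i}(y_i)\cdot\exp\Big(-\int_0^1\sum_{x\in G}(\lambda_x(t)-1)\,dt\Big),$$
with each rate computed from the strictly earlier visits. By (5), the $i$-th factor is the ratio of the values of $F$ after and before the $i$-th visit. By (6), $\partial_t\log F=-\sum_x(\lambda_x-1)$ between visits. The density therefore telescopes to $F(h,1)$. Integrating out the responses gives a). ■

We construct such a function separately for each cluster $B$. Write $r=r_B$. If $x\in B$ has been visited and $(t_x,x,y_x)$ is its latest visit, put
$$\xi_x=e^{t-t_x}\varphi(y_x),\qquad\eta_x=e^{t-t_x}\psi(y_x).$$
Otherwise put $\xi_x=\eta_x=0$. Always $|\xi_x|,|\eta_x|\le6$. The function
$$F_{\{x\}}:=1+m(x)\xi_x+(m(x)^2-v)\eta_x=1+br\xi_x+as_x(\xi_x+2br\eta_x)\tag{7}$$
is $\{x\}$-admissible with $F_{\{x\}}^x=1$. It satisfies $\langle F_{\{x\}}\rangle=1$ and $|F_{\{x\}}-1|\le13b$.

Let $\emptyset\ne S\subset B$. If all sites of $S$ have been visited, list them as $z_1,\dots,z_l$ in the order of their latest visits and put
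$$f_S=b\,\xi_{z_1}\prod_{j=2}^l(-2b^2\eta_{z_j}).$$
Otherwise put $f_S=0$. Define $g_S$ recursively by
$$g_S+r\sum_{\emptyset\ne R\subsetneq S}g_Rf_{S\setminus R}=-b\,f_S.\tag{8}$$
By induction, $g_S$ is a linear combination of products containing exactly one factor $\xi_x$ or $\eta_x$ for each $x\in S$. The coefficients depend only on $b$, $r$ and the order of the latest visits to $S$. Consequently $g_S$ does not depend on the signs $s_x$, vanishes if a site of $S$ is unvisited, and satisfies
$$\langle g_S\rangle=0,\qquad\partial_tg_S=|S|\,g_S.\tag{9}$$

For $A\subset B$ with $|A|\ge2$, put $F_A^x=(s_x/a)\,g_{A\setminus\{x\}}$ for $x\in A$. If $A$ has not been visited, put $F_A=0$. If $z$ is its most recently visited site, put
$$F_A=e^{t-t_z}q_z(y_z)F_A^z-(e^{t-t_z}-1)\sum_{x\in A}F_A^x.\tag{10}$$
Setting $t=t_z$ gives (5). By (9), $\partial_tF_A^x=(|A|-1)F_A^x$, and differentiating (10) gives $\partial_tF_A=|A|F_A-\sum_{x\in A}F_A^x$, which is (6). Thus $F_A$ is $A$-admissible. Since $F_A^z$ does not involve $y_z$, (9) also gives $\langle F_A\rangle=0$.

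Finally, for $S\subset B$ let
$$Z_S=\sum_{\pi}\prod_{A\in\pi}F_A,\qquad Z_\emptyset=1,$$
where $\pi$ runs through the partitions of $S$ into nonempty sets. This function is $S$-admissible. Only the partition into singletons contributes to $Z_S(\emptyset,0)$ and to $\langle Z_S\rangle$, so both equal one.

**Lemma 3.4** *All $Z_S$ are positive. For $x\in S\subset B$, the ratios $Z_S/Z_{S\setminus\{x\}}$ and $Z_S^x/Z_{S\setminus\{x\}}$ lie in $[\frac12,\frac32]$.*

**Proof** For $|S|=l$ we have $|f_S|\le(6b)^l$. We claim that $|g_S|\le b\,l!\,(12b)^l$. Indeed, (8) and induction give
$$|g_S|\le b\sum_{j=0}^{l-1}\binom lj j!\,(12b)^j(6b)^{l-j}\le b\,l!\,(12b)^l(e^{1/2}-1).$$
By (10), for $|A|=l\ge2$,
$$|F_A|,\ |F_A^x|\le5\,\frac ba\,l!\,(12b)^{l-1}.$$

We now use the standard induction on ratios of partition functions of a hard-core gas, associated with Shearer and Dobrushin (see [16]). Separating the set that contains $x$ gives
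$$Z_S=\sum_{A:\,x\in A\subset S}F_AZ_{S\setminus A},\qquad Z_S^x=\sum_{A:\,x\in A\subset S}F_A^xZ_{S\setminus A}.$$
If the assertion holds for all proper subsets of $S$, then $0<Z_{S\setminus A}\le2^{|A|-1}Z_{S\setminus\{x\}}$. At most $T^{l-1}/(l-1)!$ subsets of $B$ of size $l$ contain $x$. By (4), each of the two ratios therefore differs from one by at most
$$13b+5\,\frac ba\sum_{l\ge2}l\,(24bT)^{l-1}\le13b+360\,\frac{b^2T}a\le373\epsilon<\frac12.\qquad■$$

**Lemma 3.5** *The average of $Z_B$ over the signs $r$ and $(s_x)_{x\in B}$ is identically one.*

**Proof** First average over the $s_x$. By (7), the average of $F_{\{x\}}$ is $1+w_{\{x\}}$, where $w_{\{x\}}=br\xi_x$. By (10), for $|A|\ge2$ the average of $F_A$ is
$$w_A=(\xi_z+2br\eta_z)\,g_{A\setminus\{z\}},$$
where $z$ is the most recently visited site of $A$. We have $w_A=0$ whenever $A$ contains an unvisited site. Functions $F_A$ on disjoint sets involve different signs $s_x$. The average of $Z_B$ is therefore $\sum_{S\subset B}p_S$, where $p_\emptyset=1$ and
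$$p_S=\sum_{\pi\text{ partition of }S}\ \prod_{A\in\pi}w_A.$$

We show by induction that $p_S=rf_S$ for $S\ne\emptyset$. This is clear if $|S|=1$ or if a site of $S$ is unvisited. Otherwise let $z$ be the most recently visited site of $S$, and put $S'=S\setminus\{z\}$. Separating the set that contains $z$, and using the induction hypothesis and (8), we get
$$\begin{aligned}
p_S&=br\xi_z\,p_{S'}+(\xi_z+2br\eta_z)\sum_{\emptyset\ne R\subset S'}g_R\,p_{S'\setminus R}\\
&=b\xi_zf_{S'}-(\xi_z+2br\eta_z)\,bf_{S'}\\
&=-2b^2r\eta_zf_{S'}=rf_S.
\end{aligned}$$
The average over the $s_x$ is thus $1+r\sum_{S\ne\emptyset}f_S$. The $f_S$ do not depend on $r$, so averaging over $r$ gives one. ■

**Proof of Theorem 3.1** For each $\omega$, the function $F=\prod_BZ_B$ satisfies the assumptions of Lemma 3.3. In particular, Lemma 3.4 shows that $F^x/F\in[\frac13,3]$. Draw a history with density $F(\cdot,1)$, and let $(X_i,Y_i)$ be the site and response of its $i$-th visit. If there are fewer than $n$ visits, complete the sample with independent pairs drawn from $\mu$ and $K$. This defines $\mathbf P_\omega$.

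Under $\mathbf Q$, given the number of visits, the successive sites are i.i.d. uniform on $G$. Hence Lemma 3.3 a) gives (A1), and Lemma 3.3 b) gives (A2). This proves a).

By Lemma 3.5, the average over $\omega$ of the distributions of the history is exactly $\mathbf Q$. Completing a $\mathbf Q$-history by independent pairs from $\mu\otimes\nu$ would give an i.i.d. sample from $\mu\otimes\nu$. The distance in b) is therefore at most $\mathbf Q\{M<n\}$, where the number of visits $M$ is Poisson with mean $|G|\ge2n$. Finally,
$$\mathbf Q\{M<n\}\le2^n\,\mathbf E\,2^{-M}=2^ne^{-|G|/2}\le(2/e)^n.\qquad■$$

**Proof of Corollary 3.2** All distributions in Theorem 3.1 belong to $\mathcal C_n(\alpha,\beta)$. For either loss and every value of the estimator, the losses at the variances $\frac12$ and $\frac12-v$ add up to at least $v$. The maximal risk is thus at least $\frac v2(1-(2/e)^n)\ge c\,\delta_n$.

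The other two terms are classical and already occur for i.i.d. pairs. Take $K(x,\cdot)$ symmetric on $\{-1,0,1\}$. Then $m\equiv0$, and $Y^2$ is conditionally Bernoulli with parameter $\sigma^2(x)$. Comparing the constants $\frac12$ and $\frac12+cn^{-1/2}$ gives the term $n^{-1/2}$.

For the local variance, let $\mu$ be uniform on $\{0,1/k,\dots,(k-1)/k\}^d$, where $k=\lceil n^{1/(2\beta+d)}\rceil$. Give $\sigma^2$ the values $\frac12\pm\epsilon k^{-\beta}$ at these points and extend it as above. Two samples whose parameters differ in one sign have Kullback–Leibler divergence at most $32\epsilon^2nk^{-d-2\beta}\le32\epsilon^2$. Assouad's lemma ([18], Theorem 2.12) gives the lower bound $ck^{-\beta}$. ■

## 4 Rate of Convergence

We keep the product form of (1) and make two changes. Neighbors are chosen by stopping rules, so that the decision to use a response is made before that response is seen. In each factor, the single neighbor is replaced by an average over $T$ neighbors. The two averages come from separate parts of the sample, as in the double cross-fitting of Newey and Robins [14]. The notation of Section 3 is no longer needed.

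Put $\theta=\min\{\alpha/d,1/3\}$. The Hilbert curve $H:[0,1]\to[0,1]^d$ is onto and satisfies $\|H(t)-H(t')\|\le c|t-t'|^{1/d}$ (see [9]). Let $\iota(x)=\min H^{-1}(\{x\})$, which is a lower semicontinuous function. To break ties, take independent uniform variables $\zeta_i$, independent of the sample, and put $U_i=(\iota(X_i),\zeta_i)$. We order $[0,1]^2$ lexicographically. The $U_i$ are i.i.d. and almost surely distinct.

For $n\ge10$, let $N=4^L$ be the largest power of four with $10N\le n$. Let $T=4^{l_0}$ be the largest power of four not exceeding $N^{\theta/(1+2\theta)}$. We use four consecutive sets of indices, in the order $E_0,E,E_1,E_2$. The first two have sizes $N-1$ and $N$. Each of $E_1,E_2$ consists of consecutive blocks numbered $l=0,\dots,L$, where block $l$ has $2^{1-l}N$ indices. Write $l(t)$ for the number of the block containing $t$.

The points $U_i$, $i\in E_0$, cut $[0,1]^2$ into $N$ order intervals $I_1,\dots,I_N$. For $0\le l\le L$, merge these into consecutive runs of $4^l$ intervals, and let $I_j^l$ be the union that contains $I_j$. Thus $I_j^0\subset\dots\subset I_j^L=[0,1]^2$. The two neighbors of $I_j$ have the indices
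$$\tau_p(j)=\min\{t\in E_p:\ U_t\in I_j^{l(t)}\},\qquad p=1,2.$$
These indices always exist, and a given $t$ is chosen by at most $4^{l(t)}$ values of $j$.

Call the $N/T$ unions at level $l_0$ *groups*, and number them from left to right. Let $g(j)$ be the number of the group containing $I_j$, and let $g_i$ be the number of the group containing $U_i$. Define
$$\widehat m_{p,g}=\frac1T\sum_{j:\,g(j)=g}Y_{\tau_p(j)},\qquad W_i=(Y_i-\widehat m_{1,g_i})(Y_i-\widehat m_{2,g_i})\quad(i\in E).$$
Let $\mathcal P$ consist of the preimages under $\iota$ of $k$ equal subintervals of $[0,1]$, and let $A(x)$ be the cell containing $x$. The cells have diameter at most $ck^{-1/d}$. Our estimators are
$$\widehat V_n=\frac1N\sum_{i\in E}W_i,\qquad\widehat\sigma_n^2(x)=\frac{\sum_{i\in E}W_i1_{A(x)}(X_i)}{\sum_{i\in E}1_{A(x)}(X_i)}.$$

**Theorem 4.1** *Assume (A1), (A2) and (2), with $0<\alpha\le1$. Then*
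$$\mathbf E|\widehat V_n-V|\le c\,(n^{-1/2}+\delta_n).$$
*If also (3) holds with $0<\beta\le1$, and $k=\lceil n^{d/(2\beta+d)}\rceil$, then*
$$\mathbf E\int|\widehat\sigma_n^2-\sigma^2|\,d\mu\le c\,(n^{-\beta/(2\beta+d)}+\delta_n).$$

The estimators use the exponents but no information about $\mu$. By Jensen's inequality, averaging them over the $\zeta_i$ gives nonrandomized estimators with the same bounds. Together with Corollary 3.2, the theorem yields the following.

**Corollary 4.2** *For $\alpha,\beta\in(0,1]$, both rates in Theorem 4.1 are minimax over $\mathcal C_n(\alpha,\beta)$. In particular:*

*a) $V$ can be estimated at rate $n^{-1/2}$ over this class if and only if $d\le(1+\sqrt5)\alpha$.*

*b) For $\beta=1$, the local variance can be estimated at rate $n^{-1/(d+2)}$ over this class if and only if*
$$\frac\alpha d+\frac\alpha{2\alpha+d}\ge\frac1{d+2}.$$

For i.i.d. pairs and $d\ge2$, the proof of Theorem 4.1 in [7], combined with Jensen's inequality, gives the rate in b) under the strictly weaker condition $2\alpha/d\ge1/(d+2)$. We do not determine the minimax rates for a fixed design such as the uniform distribution, or for exponents above one.

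The proof of Theorem 4.1 uses two lemmas. The first concerns the covariates only. Let $n_g=\#\{i\in E:g_i=g\}$, and let $\Omega_j(l)$ be the oscillation of $(u_1,u_2)\mapsto m(H(u_1))$ on $I_j^l$. For a fixed $p$, let $\ell_j$ be the smallest $l$ such that block $l$ of $E_p$ has at least two points in $I_j^l$. Then $l(\tau_p(j))\le\ell_j\le L$. Put
$$\overline m_{p,g}=\frac1T\sum_{j:\,g(j)=g}m(X_{\tau_p(j)}),\qquad m_g=\mathbf E\{\overline m_{p,g}\mid U_i,\ i\in E_0\},$$
and $u_{p,g}=\overline m_{p,g}-m_g$. By (A1), $m_g$ does not depend on $p$.

**Lemma 4.3** *Under (A1) and (2), for $p\in\{1,2\}$ and $l_*\in\{0,l_0\}$,*
$$\sum_j\mathbf E\{4^{\ell_j}n_{g(j)}^2\}\le cNT^2,\tag{11}$$
$$\sum_j\mathbf E\Big\{4^{\ell_j}\Big(1+\frac{n_{g(j)}}T\Big)\Omega_j(l_*\vee\ell_j)^2\Big\}\le cN\Big(\frac{4^{l_*}}N\Big)^{2\theta},\tag{12}$$
$$\sum_g\mathbf E\,u_{p,g}^2\le c\,\frac{N^{1-2\theta}}{T^2}.\tag{13}$$

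**Proof** Insert further points $U_t$ one at a time among those of $E_0$. After $i$ insertions, given all relative ranks so far, the next point falls into each of the $N+i$ gaps with equal probability. Hence $2^{-l}N$ given points all miss $I_j^l$ with probability at most
$$\Big(1-\frac{4^l}{2N}\Big)^{2^{-l}N}\le\exp(-2^{l-1}).$$
If $\ell_j>l$, then one of the two halves of block $l$ misses $I_j^l$. Thus
$$\mathbf P\{\ell_j\ge l\}\le2\exp(-2^{l-2})\qquad(l\ge0).\tag{14}$$
Similarly, $s$ given points all fall into a given group with probability $\prod_{i=0}^{s-1}\frac{T+i}{N+i}\le s!\,(T/N)^s$. Therefore $\mathbf En_g^4\le cT^4$. Together with (14) and the Cauchy–Schwarz inequality, this gives (11).

By (2), $\Omega_j(l)^{1/\theta}$ is at most $c$ times the length of the projection of $I_j^l$ onto the first coordinate. These lengths sum over $j$ to $4^l$. Apply Hölder's inequality jointly to the average over $j$ and the expectation, with exponents $4$, $1/(2\theta)$ and $1/(\frac34-2\theta)$. Since $\frac34-2\theta\ge\frac1{12}$, we obtain
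$$\frac1N\sum_j\mathbf E\Big\{1_{\{\ell_j=l\}}\Big(1+\frac{n_{g(j)}}T\Big)\Omega_j(l_*\vee l)^2\Big\}\le c\,e^{-2^l/48}\Big(\frac{4^{l_*+l}}N\Big)^{2\theta}.$$
Multiplying by $4^l$ and summing over $l$ gives (12).

For (13) we use the Efron–Stein inequality ([8], Theorem A.3), conditionally on the points of $E_0$. It bounds the variance of a function of independent variables by half the sum of the expected squared changes caused by resampling one variable.

Replace $U_t$, $t\in E_p$, by an independent copy. Let $\tau'_p(j)$ be the resulting index, and let $\Delta_{j,t}$ be the change in the value of $m$ at the chosen point. This change vanishes unless $\tau_p(j)=t$ or $\tau'_p(j)=t$, which happens for at most $2\cdot4^{l(t)}$ values of $j$. The Cauchy–Schwarz inequality and the symmetry between the two samples give
$$\sum_g\mathbf E\,u_{p,g}^2\le\frac2{T^2}\sum_j\sum_{t\in E_p}4^{l(t)}\,\mathbf E\{\Delta_{j,t}^21_{\{\tau_p(j)=t\}}\}.$$
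Block $\ell_j$ has at least two points in $I_j^{\ell_j}$, and at least one survives the replacement. The chosen point therefore lies in $I_j^{\ell_j}$ both before and after it, so $|\Delta_{j,t}|\le\Omega_j(\ell_j)$. The right-hand side is thus at most $2T^{-2}\sum_j\mathbf E\{4^{\ell_j}\Omega_j(\ell_j)^2\}$. Now apply (12) with $l_*=0$. ■

For random variables $R=(R_i)_{i\in E}$ write
$$\|R\|_{\mathcal P}=\sum_{A\in\mathcal P}\mathbf E\Big|\sum_{i\in E}R_i1_A(X_i)\Big|.$$

**Lemma 4.4** *Under (A1), (A2) and (2), for every $k\ge1$,*
$$\frac1N\big\|(W_i-\sigma^2(X_i))_{i\in E}\big\|_{\mathcal P}\le c\Big(\sqrt{\frac kN}+\Big(\frac TN\Big)^{2\theta}+\frac{N^{-\theta}}T\Big).$$

**Proof** Let $\mathcal F_t$ be generated by all the $\zeta_i$ and by $X_1,Y_1,\dots,X_{t-1},Y_{t-1},X_t$. By (A2), the residual $\varepsilon_t=Y_t-m(X_t)$ has conditional mean zero and conditional variance $\sigma^2(X_t)\le1$ given $\mathcal F_t$. Put
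$$e_{p,g}=\frac1T\sum_{j:\,g(j)=g}\varepsilon_{\tau_p(j)},$$
so that $\widehat m_{p,g}=m_g+u_{p,g}+e_{p,g}$. Expanding the product gives $W_i-\sigma^2(X_i)=R_i^{(1)}+\dots+R_i^{(5)}$, where, with $g=g_i$,
$$\begin{aligned}
R_i^{(1)}&=\varepsilon_i^2-\sigma^2(X_i)+2\varepsilon_i(m(X_i)-m_g),\\
R_i^{(2)}&=-e_{1,g}(Y_i-m_g)-e_{2,g}(Y_i-\widehat m_{1,g}),\\
R_i^{(3)}&=(m(X_i)-\overline m_{1,g})(m(X_i)-\overline m_{2,g}),\\
R_i^{(4)}&=e_{1,g}\,u_{2,g},\\
R_i^{(5)}&=-\varepsilon_i(u_{1,g}+u_{2,g}).
\end{aligned}$$

In the first step we treat the martingale terms $R^{(1)}$ and $R^{(2)}$. The variables $R_i^{(1)}1_A(X_i)$ are bounded martingale differences. Hence
$$\|R^{(1)}\|_{\mathcal P}\le c\sum_A\sqrt{N\mu(A)}\le c\sqrt{kN}.$$
Let $B_g$ be bounded random variables determined by the $\zeta_i$ and the observations preceding $E_p$. Then
$$\sum_gB_ge_{p,g}=\sum_{t\in E_p}\Big(\frac1T\sum_{j:\,\tau_p(j)=t}B_{g(j)}\Big)\varepsilon_t.$$
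The coefficient of $\varepsilon_t$ is $\mathcal F_t$-measurable and has at most $4^{l(t)}$ terms. Orthogonality and the Cauchy–Schwarz inequality yield
$$\mathbf E\Big(\sum_gB_ge_{p,g}\Big)^2\le\frac1{T^2}\sum_j\mathbf E\{4^{\ell_j}B_{g(j)}^2\}.\tag{15}$$
For a cell $A$, let $B_{A,g}$ be the sum of $Y_i-m_g$ (if $p=1$) or of $Y_i-\widehat m_{1,g}$ (if $p=2$) over the $i\in E$ with $X_i\in A$ and $g_i=g$. In both cases (15) applies, and $\sum_AB_{A,g}^2\le4n_g^2$. Summing (15) over $A$ and using (11) gives $\|R^{(2)}\|_{\mathcal P}\le c\sqrt{kN}$.

In the second step we bound the approximation error $R^{(3)}$. If $g(j)=g_i$, then $U_i$ and $U_{\tau_p(j)}$ both lie in $I_j^{l_0\vee\ell_j}$. By Jensen's inequality,
$$\sum_{i\in E}(m(X_i)-\overline m_{p,g_i})^2\le\sum_j\frac{n_{g(j)}}T\,\Omega_j(l_0\vee\ell_j)^2.$$
Now (12) with $l_*=l_0$ gives $\|R^{(3)}\|_{\mathcal P}\le cN(T/N)^{2\theta}$.

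In the third step we treat $R^{(4)}$ and $R^{(5)}$. These terms multiply residuals by functions of later covariates, so they need not be centered. Applying (15) to one group at a time and using (11), we get $\sum_g\mathbf E(n_ge_{1,g})^2\le cN$. By (13),
$$\|R^{(4)}\|_{\mathcal P}\le\sum_g\mathbf E|n_ge_{1,g}u_{2,g}|\le c\,\frac{N^{1-\theta}}T.$$
Let $S_{A,g}$ be the sum of the $\varepsilon_i$ with $i\in E$, $X_i\in A$ and $g_i=g$. By orthogonality, $\sum_{A,g}\mathbf ES_{A,g}^2\le N$. The cells of $\mathcal P$ correspond to $k$ order intervals of $[0,1]^2$. If group $g$ meets $k_g$ of them, then $\sum_g(k_g-1)\le k-1$. Since $|u_{p,g}|\le2$, the Cauchy–Schwarz inequality and (13) give
$$\|R^{(5)}\|_{\mathcal P}\le\sqrt N\sum_{p=1}^2\Big(\mathbf E\sum_gk_gu_{p,g}^2\Big)^{1/2}\le c\Big(\frac{N^{1-\theta}}T+\sqrt{kN}\Big).$$
Adding the five bounds proves the lemma. ■

**Proof of Theorem 4.1** By the choice of $T$ and $N$, the last two terms in Lemma 4.4 are at most $cn^{-\theta-\theta/(1+2\theta)}$. This equals $c\,\delta_n$ if $\alpha/d\le1/3$, and $cn^{-8/15}$ otherwise. In both cases
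$$\frac1N\big\|(W_i-\sigma^2(X_i))_{i\in E}\big\|_{\mathcal P}\le c\big(\sqrt{k/n}+\delta_n\big).\tag{16}$$
By (A1), $\mathbf E|N^{-1}\sum_{i\in E}\sigma^2(X_i)-V|\le N^{-1/2}$. Hence (16) with $k=1$ proves the first assertion.

For the second, let $\mu_N$ be the empirical distribution of the $X_i$, $i\in E$, and fix a point $x_A$ in each nonempty cell. By (3), $\sigma^2$ oscillates by at most $ck^{-\beta/d}$ on a cell. Since $|\widehat\sigma_n^2-\sigma^2|\le5$,
$$\begin{aligned}
\int|\widehat\sigma_n^2-\sigma^2|\,d\mu
&\le ck^{-\beta/d}+\sum_A\mu(A)\,|\widehat\sigma_n^2(x_A)-\sigma^2(x_A)|\\
&\le ck^{-\beta/d}+5\sum_A|\mu(A)-\mu_N(A)|+\frac1N\sum_A\Big|\sum_{i\in E}(W_i-\sigma^2(X_i))1_A(X_i)\Big|.
\end{aligned}$$
By (A1) and (16), the expectation is at most $c\,(k^{-\beta/d}+\sqrt{k/n}+\delta_n)$. The choice of $k$ completes the proof. ■
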